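\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Ham}{\mathbb H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\Ka}{\mathcal K_a}
\newcommand{\e}{\varepsilon}
\newcommand{\bu}{\bar u}
\newcommand{\bx}{\bar x}
\newcommand{\bn}{\bar\nu}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf No-Gap Second Order Conditions in Random Tubes for State Constrained Stochastic Evolution Equations with Fixed Initial State}
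\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal control of a stochastic evolution equation with controlled diffusion, a nonconvex control region, and running and final state constraints in expectation. We sharpen the second order necessary conditions of Frankowska and L\"u. For a fixed initial state we prove that the sharpened condition leaves no gap. The best constant of $L^2$ quadratic growth of the cost in tubes $|u-\bar u|\le\rho(t,\omega)$ equals the best coercivity constant of the Hessian of the Lagrangian plus a pointwise curvature term. We assume $C^2$ data with the usual bounds, finite fourth moments, normal multipliers, and a regularity property of the control region. This property holds for preimages of semialgebraic sets under $C^2$ submersions. No Legendre form, strict complementarity or structure of the contact set is assumed. An example shows that the radius cannot be taken constant in general. For a free initial state we obtain necessary conditions only.
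\end{abstract}

\section{Introduction}

Fix $T>0$ and a filtered probability space $(\Omega,\cF,\F,\mathbb P)$ which satisfies the usual conditions and carries a cylindrical $\F$-Brownian motion $W$ on a separable Hilbert space $V\neq\{0\}$. Let $H$ and $H_1$ be separable Hilbert spaces, and let $A$ generate a $C_0$-semigroup of contractions on $H$. Let $U\subset H_1$ and $\Ka\subset H$ be nonempty closed sets, and put
$$\cU=\{u\in L^2_\F(0,T;H_1)\mid u\in U\text{ a.e.}\}.$$
For $(\nu,u)\in H\times\cU$, let $x=x(\cdot\,;\nu,u)$ be the mild solution of
\begin{equation}\label{sys}
dx=\big(Ax+a(t,x,u)\big)dt+b(t,x,u)\,dW\quad\text{in }(0,T],\qquad x(0)=\nu .
\end{equation}
The pair $(\nu,u)$ is \emph{admissible} if
\begin{equation}\label{con}
\nu\in\Ka,\qquad \E g^0(x(t))\le0\ \ (0\le t\le T),\qquad \E g^j(x(T))\le0\ \ (1\le j\le n).
\end{equation}

\noindent{\bf Problem (OP)} {\it Minimize $\cJ(\nu,u)=\E h(x(T))$ over all admissible pairs.}

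\medskip

Without state constraints, the maximum principle is due to Peng \cite{Peng} in finite dimensions and was extended to evolution equations in \cite{DM,FHT,LZ}. Second order necessary conditions were obtained in \cite{BS,FZZ1,FZZ2} in finite dimensions, and in \cite{FZ,LZZ} for evolution equations without state constraints. For Problem (OP) they are due to Frankowska and L\"u \cite[Theorems 4.1 and 4.2]{FL}. Their inequality is tested on critical directions and on second order adjacent vectors to the constraint sets. It is not sufficient for local optimality, even when it holds with a uniform margin (Example \ref{exgap}).

Sufficient conditions for stochastic problems are given in \cite{BS,LZZ}, for convex $U$ and without a running state constraint. Those closest to the necessary conditions require the Hessian to be a Legendre form, which is difficult to verify in the stochastic setting (see \cite[Section 5]{LZZ}). The deterministic no-gap results with state constraints in \cite{BH,BVD} use assumptions on the order of the constraint, on the contact set and on complementarity. We know of no published no-gap result for Problem (OP).

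Our main result, Theorem \ref{main}, closes the gap when $\Ka=\{\bn\}$. Local optimality is understood in a \emph{tube} $\{u\in\cU\mid |u-\bu|\le\rho\}$ whose radius is a positive adapted process. (Time dependent radii are used in the deterministic theory by Clarke \cite{Cl}.) Suppose that the data satisfy the smoothness and moment assumptions (AS1)--(AS3) below, that $U$ has the property (R) of Definition \ref{defR}, and that all multipliers are normal. Then, with $\|\cdot\|$ the $L^2$ norm,
\begin{align*}
&\sup\big\{c\ \big|\ \cJ(\bn,u)\ge\cJ(\bn,\bu)+c\|u-\bu\|^2\text{ for all admissible $u$ in some tube}\big\}\\
&\qquad=\sup_\lambda\ \sup\Big\{c\ \Big|\ Q_\lambda(w)+\E\int_0^T\sigma(\bu,\Ham_u;w)\,dt\ge2c\|w\|^2\text{ for all }w\in L^4_\F\Big\}.
\end{align*}
Here $\lambda$ runs over the multipliers with $\lambda_0=1$, $Q_\lambda$ is the Hessian of the Lagrangian, and $\sigma$ is the upper second order epi-derivative of the indicator function of $U$. Compared with \cite{FL}:
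\begin{itemize}
\item For a fixed initial state, the strict form of the necessary condition is sufficient. The contact set is arbitrary, the multipliers need not be unique, and no compactness or Legendre form is used.
\item The term $\sigma$ gives a necessary condition for every closed $U$, also in directions for which the second order adjacent set is empty (Theorem \ref{nec}).
\item For a free initial state, the multiplier depends only on the variations of the initial state (Theorem \ref{free}). We prove no sufficiency in this case.
\end{itemize}

The main difficulty is that the adjoint process is unbounded. As a result, the remainder in the second order expansion of the cost need not be $o(\|u-\bu\|^2)$ when $u\to\bu$ uniformly, and the theorem is false for constant radii (Example \ref{exrad}). We show that the expansion does hold in a suitable tube (Proposition \ref{taylor}), by means of a weighted maximal inequality for linear stochastic evolution equations.

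Two ideas come from earlier work. Pfeiffer \cite[Lemma 8]{Pf} used the noise on a short initial interval to convexify the set of reachable final laws, and deduced that an optimal control minimizes a Lagrangian; see also \cite{PTZ}. Lemma \ref{sep} adapts this idea to our setting. Second order epi-derivatives are due to Rockafellar, see \cite[Chapter 13]{RW}. Related curvature terms give no-gap conditions in \cite{BCS,CW}.

Section \ref{pre} collects notations and tools. Sections \ref{first} and \ref{second} contain the necessary conditions, and Section \ref{suff} the main theorem. Three auxiliary lemmas are proved in the appendices. Results of \cite{FL} are numbered as in its arXiv version.

\section{Preliminaries}\label{pre}

\subsection{Notations and assumptions}

All processes are progressively measurable, and ``a.e.'' refers to $dt\otimes d\mathbb P$. We write $L^q_\F$ for $L^q_\F(0,T;X)$ when $X$ is clear, $\|\cdot\|$ for the norm of $L^2_\F$, and $\mathcal L_2$ for the Hilbert--Schmidt operators from $V$ to $H$. Put
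$$\varphi^*=\sup_{t\le T}|\varphi(t)|,\qquad N_f=\Big(\int_0^T|f|^2dt\Big)^{1/2}.$$
Derivatives are Fr\'echet derivatives, and $C$ is a constant which may change from line to line.

\medskip
\noindent{\bf (AS1)} {\it The maps $a$ and $b$, with values in $H$ and $\mathcal L_2$, are progressively measurable in $(t,\omega)$ and $C^1$ in $(x,u)\in H\times H_1$. Their first derivatives are bounded by a constant $L$ for $(x,u)\in H\times\operatorname{co}U$. For some $u_*\in U$, the processes $a(\cdot,0,u_*)$ and $b(\cdot,0,u_*)$ belong to $L^2_\F$. The functions $h:\Omega\times H\to\R$ and $g^j:H\to\R$ are $C^1$ in $x$, and $h$ is $\cF_T$-measurable in $\omega$. For some $\eta\in L^2(\Omega)$, each $G\in\{h,g^0,\dots,g^n\}$ satisfies $|G(0)|\le\eta^2$ and $|G'(x)|\le\eta+C|x|$.}
\medskip

We use the linear equation
\begin{equation}\label{lin}
d\varphi=\big((A+J)\varphi+f_1\big)dt+(K\varphi+f_2)\,dW,\qquad\varphi(0)=\xi\in H .
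\end{equation}
Here $f=(f_1,f_2)\in L^2_\F(0,T;H\times\mathcal L_2)$, and $J,K$ are strongly measurable operator-valued processes with norms at most $L$.

\begin{lemma}\label{basic}
Let {\rm(AS1)} hold. Then \eqref{sys} and \eqref{lin} have unique mild solutions in $L^2_\F(\Omega;C([0,T];H))$, and:

{\rm(i)} For $q\ge1$, $\E(\varphi^*)^q\le C(|\xi|^q+\E N_f^q)$, where $C$ depends only on $q$, $L$ and $T$.

{\rm(ii)} Two solutions of \eqref{sys} with the same initial state agree a.s.\ on the event where their controls agree for a.e.\ $t$. The same holds for \eqref{lin}, with $f$ in place of the control.
\end{lemma}

This is standard, see \cite[Chapter 7]{DZ}. One iterates on short intervals and uses the Burkholder--Davis--Gundy inequality for stochastic convolutions with a contraction semigroup, which holds for all exponents \cite{HS}. Part (ii) holds for each Picard iterate, because a stochastic integral vanishes on the event where its integrand does.

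We shall often use the following observation.
\begin{equation}\label{avg}
\begin{gathered}
x(\cdot\,;\nu,u)-x(\cdot\,;\nu',u')\text{ solves an equation of the form \eqref{lin}}\\
\text{with }\xi=\nu-\nu'\text{ and }|f|\le C|u-u'|.
\end{gathered}
\end{equation}
Its coefficients are the averages of the derivatives of $a$ and $b$ along the segment joining the two state-control pairs.

Throughout, $\bar z=(\bn,\bu)$ is an admissible pair with state $\bx$. We write $a_x[t]=a_x(t,\bx(t),\bu(t))$, and similarly for other functions.

\begin{definition}
A \emph{radius} is a process $\rho$ with values in $(0,\infty]$. Its \emph{tube} is
$$\cU_\rho=\{u\in\cU\mid |u-\bu|\le\rho\text{ a.e.}\}.$$
The pair $\bar z$ is \emph{optimal in $\cU_\rho$} if $\cJ(\nu,u)\ge\cJ(\bar z)$ for all admissible $(\nu,u)$ with $u\in\cU_\rho$ and $\nu$ in a fixed neighborhood of $\bn$.
\end{definition}

A solution of Problem (OP) is optimal in $\cU_\infty=\cU$.

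It is convenient to collect the cost and the constraints in one map. Let $\Sigma$ be the compact space formed by $[0,T]$ and $n+1$ isolated points $s_0,\dots,s_n$. Put
$$(G_s,t_s)=\begin{cases}(g^0,s),&s\in[0,T],\\ (h-\cJ(\bar z),T),&s=s_0,\\ (g^j,T),&s=s_j,\ 1\le j\le n,\end{cases}
\qquad F(\nu,u)(s)=\E\,G_s\big(x(t_s;\nu,u)\big).$$
By \eqref{avg}, the map $F:H\times\cU\to C(\Sigma)$ is continuous. We have $\bar F:=F(\bar z)\le0$, and we put $\Sigma_0=\{s\mid\bar F(s)=0\}$. The letter $\lambda$ denotes a finite nonnegative measure on $\Sigma$, written as $\lambda=\mu+\sum_{j=0}^n\lambda_j\delta_{s_j}$ with $\mu$ carried by $[0,T]$. The Lagrangian is
$$L_\lambda(\nu,u)=\ip{\lambda}{F(\nu,u)} .$$

\subsection{Set-valued analysis}

Let $M$ be a subset of a Banach space and $z\in M$. We recall three tangent sets from \cite{AF}, with $\e\to0^+$ in each case.
\begin{itemize}
\item The adjacent cone $T^b_M(z)$ consists of all $w$ with $\operatorname{dist}(z+\e w,M)=o(\e)$.
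\item The second order adjacent set $T^{b(2)}_M(z,w)$ consists of all $w_2$ with $\operatorname{dist}(z+\e w+\e^2w_2,M)=o(\e^2)$.
\item The Clarke cone $\mathcal C_M(z)$ consists of all $w$ with $\operatorname{dist}(z'+\e w,M)/\e\to0$ as $M\ni z'\to z$.
\end{itemize}
The Clarke cone is convex. The definitions give $T^{b(2)}_M(z,w)+\mathcal C_M(z)\subset T^{b(2)}_M(z,w)$. The negative polar cones of $T^b_M(z)$ and $\mathcal C_M(z)$ are denoted by $N_M(z)$ and $N^C_M(z)$.

For $u\in U$ and $\pi,w\in H_1$ define, with $\inf\emptyset=+\infty$,
\begin{equation}\label{sigma}
\sigma(u,\pi;w)=\sup_{\delta>0}\ \limsup_{\e\to0^+}\ \inf\Big\{-\frac2\e\ip{\pi}{w'}\ \Big|\ u+\e w'\in U,\ |w'-w|<\delta\Big\}.
\end{equation}
This function takes values in $[-\infty,\infty]$. It is positively homogeneous of degree one in $\pi$ and of degree two in $w$, and $\sigma(u,\pi;0)\le0$. Moreover, $w\in T^b_U(u)$ if and only if $\sigma(u,0;w)=0$.

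Fix a dense sequence $\{u^{(i)}\}$ in $U$. The infimum in \eqref{sigma} does not change if we require $u+\e w'\in\{u^{(i)}\}$. Also, $\sigma$ does not change if $\e$ runs only through the numbers $1/k$. Indeed, for $\frac1{k+1}<\e\le\frac1k$ one replaces $w'$ by $k\e w'$, and $k\e\to1$. Hence $\sigma$ is a Borel function of $(u,\pi,w)$.

We use the measurable selection theorem in the following form \cite[Theorems III.22 and III.23]{CV}. A measurable subset of the product of a complete finite measure space and a Polish space has a measurable projection onto the first factor, and it has a measurable selection over this projection. We apply it to the completed progressive $\sigma$-field and then modify the selection on a null set.

\begin{lemma}\label{rec}
Let $\rho$ be a radius and $2\le q<\infty$. Let $\pi\in L^2_\F$, $w\in L^q_\F$ and $\psi\in L^1_\F(0,T;\R)$ satisfy $\sigma(\bu,\pi;w)<\psi$ a.e. Then there are $w_k\to w$ in $L^q_\F$ such that $\bu+w_k/k\in\cU_\rho$ and
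$$\limsup_{k\to\infty}\ \E\int_0^T-2k\ip{\pi}{w_k}\,dt\le\E\int_0^T\psi\,dt .$$
\end{lemma}

\begin{proof}
Let $D_{k,\delta}$ be the set of $(t,\omega)$ at which some $w'=k(u^{(i)}-\bu)$ satisfies
$$|w'-w|<\delta,\qquad-2k\ip{\pi}{w'}<\psi,\qquad|w'|\le k\rho .$$
For fixed $\delta$, almost every point belongs to $D_{k,\delta}$ for all large $k$, by \eqref{sigma}. So we can let $\delta_k\to0$ slowly enough that the measure of the complement of $D_{k,\delta_k}$ tends to $0$. On $D_{k,\delta_k}$ let $w_k$ be the above $w'$ with the smallest index $i$. Elsewhere put $w_k=0$. Both assertions follow from the integrability of $|w|^q$ and $\psi$.
\end{proof}

The next property is needed only for sufficiency. It is in the spirit of the second order regularity of \cite{BCS}.

\begin{definition}\label{defR}
The set $U$ has \emph{property} (R) if for all $u\in U$, $\pi\in N_U(u)$ and $\alpha,\e>0$ there is $r>0$ such that the following holds. For every $v\in U-u$ with $|v|\le r$ there is $w\in H_1$ with
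\begin{equation}\label{R}
|w|\le1,\qquad\sigma(u,\pi;w)+\alpha|v-w|^2\le-2\ip{\pi}{v}+\e|v|^2 .
\end{equation}
\end{definition}

\begin{lemma}\label{semi}
Suppose that each $u\in U$ has a neighborhood in which $U$ coincides with $\Gamma^{-1}(M)$, where $M\subset\R^d$ is semialgebraic, $\Gamma$ is a $C^2$ map into $\R^d$, and $\Gamma'(u)$ is onto. Then $U$ has property {\rm(R)}.
\end{lemma}

The proof is given in Appendix \ref{appB}. The lemma covers $H_1$, balls, spheres, finite unions of polyhedra, and sets defined by finitely many $C^2$ equalities and inequalities with linearly independent active gradients. If $\dim H_1<\infty$, it covers every closed semialgebraic set. It does not cover pointwise bounds in an infinite dimensional $L^2$ space.

\section{First order necessary conditions}\label{first}

For $z=(\xi,v)\in H\times L^2_\F$, let $x_z$ be the solution of \eqref{lin} with $J=a_x[\cdot]$, $K=b_x[\cdot]$ and $f=(a_u[\cdot]v,b_u[\cdot]v)$. We write $x_v$ when $\xi=0$. Put
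$$\ell(\varphi)(s)=\E\ip{G_s'(\bx(t_s))}{\varphi(t_s)},\qquad F'z=\ell(x_z).$$

\begin{lemma}\label{exp1}
Let {\rm(AS1)} hold. If $\e_k\to0^+$, $z_k\to z$ in $H\times L^2_\F$ and $\bar z+\e_kz_k\in H\times\cU$, then $F(\bar z+\e_kz_k)=\bar F+\e_kF'z+o(\e_k)$ in $C(\Sigma)$.
\end{lemma}

The proof is given in Appendix \ref{appA}.

For each $\lambda$, the Riesz theorem gives a unique $y_0\in H$ and a unique $\mathbf y=(y,Y)\in L^2_\F(0,T;H\times\mathcal L_2)$ such that
\begin{equation}\label{dual}
-\ip{\lambda}{\ell(\varphi)}=\ip{y_0}{\xi}+\E\int_0^T\ip{\mathbf y}{f}\,dt
\end{equation}
whenever $\varphi$ solves \eqref{lin} with $J=a_x[\cdot]$ and $K=b_x[\cdot]$. This is the duality identity for the transposition solution \cite{FL,LZ} of the adjoint equation
$$\begin{cases}dy=-\big(A^*y+a_x[t]^*y+b_x[t]^*Y\big)dt+g^0_x(\bx(t))\,\mu(dt)+Y\,dW,\\[1mm]
y(T)=-\lambda_0h_x(\bx(T))-\sum_{j=1}^n\lambda_jg^j_x(\bx(T)).\end{cases}$$
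Only \eqref{dual} will be used. With the Hamiltonian $\Ham(t,x,u)=\ip{y(t)}{a(t,x,u)}+\ip{Y(t)}{b(t,x,u)}$, it gives
\begin{equation}\label{grad}
\ip{\lambda}{F'(\xi,v)}=-\ip{y_0}{\xi}-\E\int_0^T\ip{\Ham_u[t]}{v}\,dt .
\end{equation}
The set of \emph{multipliers} is
$$\Lambda=\{\lambda\neq0\mid\lambda\text{ is carried by }\Sigma_0,\ \ \Ham_u[t]\in N_U(\bu(t))\text{ a.e.}\}.$$
For a radius $\rho$, let $\Lambda_\rho$ be the set of probability measures $\lambda$ with $L_\lambda(\bn,u)\ge0$ for all $u\in\cU_\rho$. It is convex and weak$^*$ compact.

\begin{lemma}\label{sep}
Let {\rm(AS1)} hold. Fix $\nu\in H$, $\chi\in C(\Sigma)$ and a radius $\rho$, and put $\Phi(u)=F(\nu,u)-\|u-\bu\|^2\chi$. If $\max_\Sigma\Phi(u)\ge0$ for all $u\in\cU_\rho$, then there is a probability measure $\lambda$ with $\ip{\lambda}{\Phi(u)}\ge0$ for all $u\in\cU_\rho$.
\end{lemma}

\begin{proof}
The closure of $\Phi(\cU_\rho)$ does not meet the open convex cone of strictly negative functions. By the Hahn--Banach theorem, it suffices to prove that this closure is convex.

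Let $u^0,u^1\in\cU_\rho$ and $\theta\in[0,1]$. We approximate $(1-\theta)\Phi(u^0)+\theta\Phi(u^1)$ by values of $\Phi$. Since $\Phi$ is continuous, we may assume that $u^0=u^1=\bu$ on $[0,\delta]$ for some $\delta>0$. Write $\Phi(u)(s)=\E Z_u(s)$, where
$$Z_u(s)=G_s(x(t_s;\nu,u))-\chi(s)N_{u-\bu}^2 .$$
The map $Z=Z_{u^1}-Z_{u^0}$ is continuous from $\Sigma$ to $L^1(\Omega)$. Given $\e>0$, its range therefore has a finite $\e$-net $\zeta_1,\dots,\zeta_N$.

The space $(\Omega,\cF_\delta,\mathbb P)$ has no atoms, because it carries a nondegenerate Gaussian variable. By Lyapunov's theorem, an atomless $\R^N$-valued measure has a convex range. Hence there is $\Omega_1\in\cF_\delta$ with $\E(1_{\Omega_1}\zeta_i)=\theta\,\E\zeta_i$ for all $i$. Let $u=u^1$ on $\Omega_1$ and $u=u^0$ on its complement. This process is progressively measurable since $u^0=u^1$ on $[0,\delta]$, so $u\in\cU_\rho$. By Lemma \ref{basic}(ii), $Z_u=Z_{u^0}+1_{\Omega_1}Z$. Thus, for every $s\in\Sigma$,
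$$\big|\Phi(u)(s)-(1-\theta)\Phi(u^0)(s)-\theta\Phi(u^1)(s)\big|=\big|\E[(1_{\Omega_1}-\theta)Z(s)]\big|\le\e .$$
\end{proof}

The next lemma is a special case of Fan's minimax theorem \cite{Fan}.

\begin{lemma}\label{minimax}
Let $\Lambda'$ be a convex weak$^*$ compact set of probability measures on $\Sigma$, and let $\Psi:\Lambda'\to[-\infty,\infty)$ be concave and upper semicontinuous. Let $\cW\subset H$ be nonempty and convex. Suppose that for each $\xi\in\cW$ some $\lambda\in\Lambda'$ satisfies $\Psi(\lambda)+\ip{\lambda}{F'(\xi,0)}\ge0$. Then one $\lambda\in\Lambda'$ satisfies this for all $\xi\in\cW$.
\end{lemma}

\begin{proof}
By compactness it suffices to treat finitely many points $\xi_1,\dots,\xi_N$. Consider the set of all $r\in\R^N$ for which there is $\lambda\in\Lambda'$ with $r_i\le\Psi(\lambda)+\ip{\lambda}{F'(\xi_i,0)}$ for all $i$. It is nonempty, closed and convex, and it is stable under decreasing coordinates. If it did not contain $0$, there would be $\theta_i\ge0$ with $\sum\theta_i=1$ and $\sum\theta_ir_i<0$ on this set. This contradicts the hypothesis at $\xi=\sum\theta_i\xi_i$.
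\end{proof}

\begin{theorem}\label{th1}
Let {\rm(AS1)} hold.

{\rm(i)} Suppose that $\lambda\ne0$ and that, for some $c\in\R$ and some radius $\rho$,
\begin{equation}\label{Lgrowth}
L_\lambda(\bn,u)\ge c\|u-\bu\|^2\qquad\text{for all }u\in\cU_\rho .
\end{equation}
Then $\lambda\in\Lambda$. In particular, $\Lambda_\rho\subset\Lambda$.

{\rm(ii)} Let $\bar z$ be optimal in $\cU_\rho$, and let $\mathcal T\subset T^b_{\Ka}(\bn)$ be a nonempty convex cone. Then there is $\lambda\in\Lambda_\rho$ with $\ip{y_0}{\xi}\le0$ for all $\xi\in\mathcal T$.
\end{theorem}

\begin{proof}
(i) Taking $u=\bu$ gives $\ip{\lambda}{\bar F}\ge0$. So $\lambda$ is carried by $\Sigma_0$ and $L_\lambda(\bar z)=0$. Let $w$ be a bounded process with $w\in T^b_U(\bu)$ a.e. Lemma \ref{rec}, with $\pi=0$ and $\psi=1$, gives $w_k\to w$ in $L^2_\F$ with $\bu+w_k/k\in\cU_\rho$. By Lemma \ref{exp1}, \eqref{grad} and \eqref{Lgrowth}, we obtain $\E\int_0^T\ip{\Ham_u}{w}dt\le0$. By measurable selection we may choose $w$ with $|w|\le1$ so that $\ip{\Ham_u}{w}>0$ where $\Ham_u\notin N_U(\bu)$, and $w=0$ elsewhere. Hence $\Ham_u\in N_U(\bu)$ a.e.

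(ii) Let $\Ka\ni\nu^k\to\bn$. For large $k$, optimality gives $\max_\Sigma F(\nu^k,u)\ge0$ for all $u\in\cU_\rho$. Apply Lemma \ref{sep} with $\chi=0$ and pass to a subsequence. Since $F$ is continuous, we obtain probability measures $\lambda^k$ with
\begin{equation}\label{lk}
L_{\lambda^k}(\nu^k,u)\ge0\ \text{ for all }u\in\cU_\rho,\qquad\lambda^k\overset{*}{\rightharpoonup}\lambda\in\Lambda_\rho .
\end{equation}
For $\xi\in\mathcal T$, take $\nu^k=\bn+\e_k\xi+o(\e_k)$ and $u=\bu$. Since $\bar F\le0$, Lemma \ref{exp1} yields $\ip{\lambda}{F'(\xi,0)}\ge0$. Lemma \ref{minimax} with $\Psi=0$ completes the proof.
\end{proof}

\section{Second order necessary conditions}\label{second}

We now add the following assumption.

\medskip
\noindent{\bf (AS2)} {\it The maps $a$ and $b$ are $C^2$ in $(x,u)$, and $h,g^0,\dots,g^n$ are $C^2$ in $x$. All second derivatives are bounded by a constant for $(x,u)\in H\times\operatorname{co}U$.}
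\medskip

A double prime denotes the Hessian in $(x,u)$, or in $x$, regarded as a quadratic map. For $z=(\xi,v)\in H\times L^4_\F$, let $\varphi_z$ solve \eqref{lin} with zero initial value, $J=a_x[\cdot]$, $K=b_x[\cdot]$ and $f=\big(a''[\cdot](x_z,v),\,b''[\cdot](x_z,v)\big)$. Put
$$F''(z)(s)=\ell(\varphi_z)(s)+\E\,G_s''(\bx(t_s))\big(x_z(t_s)\big).$$
By \eqref{dual}, the Hessian of the Lagrangian $Q_\lambda(z)=\ip{\lambda}{F''(z)}$ is
\begin{equation}\label{Q}
Q_\lambda(z)=\int_\Sigma\E\,G_s''(\bx(t_s))\big(x_z(t_s)\big)\,\lambda(ds)-\E\int_0^T\Ham''[t](x_z,v)\,dt .
\end{equation}
It is a continuous quadratic form on $H\times L^4_\F$. We write $Q_\lambda(v)$ when $\xi=0$. In \cite{FL}, terms quadratic in $x_z$ are rewritten by means of a second adjoint equation. We leave them as they are, and so we do not need a separable probability space.

\begin{lemma}\label{exp2}
Let {\rm(AS1)} and {\rm(AS2)} hold. If $\e_k\to0^+$, $z_k\to z$ in $H\times L^4_\F$ and $\bar z+\e_kz_k\in H\times\cU$, then
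$$F(\bar z+\e_kz_k)=\bar F+\e_kF'z_k+\tfrac12\e_k^2F''(z)+o(\e_k^2)\quad\text{in }C(\Sigma).$$
\end{lemma}

The proof is given in Appendix \ref{appA}.

For $w\in L^4_\F$ put
$$\cS_\lambda(w)=\E\int_0^T\sigma\big(\bu(t),\Ham_u[t];w(t)\big)\,dt,$$
with the value $+\infty$ if the positive part of the integrand is not integrable. With the convention $\sup\emptyset=-\infty$, define
\begin{equation}\label{gamma}
\gamma(\lambda)=\sup\big\{c\in\R\ \big|\ Q_\lambda(w)+\cS_\lambda(w)\ge2c\|w\|^2\text{ for all }w\in L^4_\F\big\}.
\end{equation}
Note that $\gamma(r\lambda)=r\gamma(\lambda)$ for $r>0$.

\begin{theorem}\label{nec}
Let {\rm(AS1)} and {\rm(AS2)} hold. If $\lambda$ satisfies \eqref{Lgrowth}, then $\gamma(\lambda)\ge c$. In particular, if $\bar z$ is optimal in $\cU_\rho$, then $\Lambda_\rho\ne\emptyset$ and every $\lambda\in\Lambda_\rho$ satisfies
\begin{equation}\label{snc}
Q_\lambda(w)+\cS_\lambda(w)\ge0\qquad\text{for all }w\in L^4_\F .
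\end{equation}
\end{theorem}

\begin{proof}
We may assume that $\cS_\lambda(w)<\infty$. Apply Lemma \ref{rec} with $q=4$, $\pi=\Ham_u$ and $\psi=\max\{\sigma(\bu,\Ham_u;w),-j\}+1/j$. Since $L_\lambda(\bar z)=0$, Lemma \ref{exp2} and \eqref{grad} give
$$2c\|w_k\|^2\le2k^2L_\lambda(\bn,\bu+w_k/k)=\E\int_0^T-2k\ip{\Ham_u}{w_k}\,dt+Q_\lambda(w)+o(1).$$
Letting $k\to\infty$ and then $j\to\infty$, we obtain $2c\|w\|^2\le\cS_\lambda(w)+Q_\lambda(w)$. The set $\Lambda_\rho$ is nonempty by Theorem \ref{th1}(ii).
\end{proof}

\begin{remark}
If $\ip{\pi}{w}=0$ and $w_2\in T^{b(2)}_U(u,w)$, then $\sigma(u,\pi;w)\le-2\ip{\pi}{w_2}$. So \eqref{snc} contains the inequalities given by pointwise second order adjacent vectors. It can say more. For $U=\{(r,|r|^{3/2})\mid r\in\R\}$, $u=0$, $\pi=(0,1)$ and $w=(1,0)$, the set $T^{b(2)}_U(u,w)$ is empty, while $\sigma(u,\pi;w)=-\infty$.
\end{remark}

Next we vary the initial state. Let $\mathcal V=\{v\in L^4_\F\mid\bu+v\in\cU_\rho\}$, regarded as a subset of $L^4_\F$. A direction $z_1=(\nu_1,u_1)$ is \emph{critical} if $F'z_1\le0$ on $\Sigma_0$. For such a direction, let $e_{z_1}$ be the upper semicontinuous envelope of the function which equals $((F'z_1)^+)^2/(4|\bar F|)$ outside $\Sigma_0$ and $0$ on $\Sigma_0$. The inequality between the arithmetic and geometric means gives
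\begin{equation}\label{env}
\bar F+\e F'z_1\le\e^2e_{z_1}\qquad\text{for all }\e>0 .
\end{equation}
On the contact set, $e_{z_1}$ is the function $e$ of \cite{FL}, which goes back to Kawasaki \cite{Ka}. It is bounded on $\Sigma$ as soon as it is finite on $\Sigma_0\cap\{F'z_1=0\}$.

\begin{theorem}\label{free}
Let {\rm(AS1)} and {\rm(AS2)} hold, and let $\bar z$ be optimal in $\cU_\rho$. Let $\nu_1\in T^b_{\Ka}(\bn)$, and let $\cW\subset T^{b(2)}_{\Ka}(\bn,\nu_1)$ be nonempty and convex. Denote by $\mathcal D$ the set of pairs $(u_1,u_2)$ such that $u_1\in T^b_{\mathcal V}(0)$, $u_2\in T^{b(2)}_{\mathcal V}(0,u_1)$, the direction $z_1=(\nu_1,u_1)$ is critical, and $e_{z_1}$ is bounded.

Then there is $\lambda\in\Lambda_\rho$ with $y_0\in N^C_{\Ka}(\bn)$ such that, for all $(u_1,u_2)\in\mathcal D$ and $\nu_2\in\cW$, the measure $\lambda$ is carried by $\Sigma_0\cap\{F'z_1=0\}$ and
\begin{equation}\label{freeineq}
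\ip{y_0}{\nu_2}+\E\int_0^T\ip{\Ham_u[t]}{u_2}\,dt-\tfrac12Q_\lambda(z_1)\le\ip{\lambda}{e_{z_1}} .
\end{equation}
\end{theorem}

\begin{proof}
If $\mathcal D=\emptyset$, apply Theorem \ref{th1}(ii) with $\mathcal T=\mathcal C_{\Ka}(\bn)$. Otherwise replace $\cW$ by $\cW+\mathcal C_{\Ka}(\bn)$ and put
\begin{gather*}
\Lambda'=\{\lambda\in\Lambda_\rho\mid\ip{\lambda}{F'z_1}\ge0\text{ for all }(u_1,u_2)\in\mathcal D\},\\
\Psi(\lambda)=\inf_{(u_1,u_2)\in\mathcal D}\ip{\lambda}{F'(0,u_2)+\tfrac12F''(z_1)+e_{z_1}} .
\end{gather*}
The function $\Psi$ is concave. It is upper semicontinuous because each $e_{z_1}$ is bounded and upper semicontinuous.

Fix $\nu_2\in\cW$. Choose $\nu^k=\bn+\e_k\nu_1+\e_k^2\nu_2+o(\e_k^2)\in\Ka$, and then $\lambda^k$ and $\lambda$ as in \eqref{lk}. These measures do not depend on $(u_1,u_2)$. For $(u_1,u_2)\in\mathcal D$, insert in \eqref{lk} controls $\bu+\e_ku_1+\e_k^2u_2+o(\e_k^2)\in\cU_\rho$. Lemma \ref{exp2} gives
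$$0\le\ip{\lambda^k}{\bar F+\e_kF'z_1}+\e_k^2\ip{\lambda^k}{F'(\nu_2,u_2)+\tfrac12F''(z_1)}+o(\e_k^2).$$
Dividing by $\e_k$ and using $\bar F\le0$, we find that $\lambda\in\Lambda'$. Dividing by $\e_k^2$ and using \eqref{env}, we find that $\Psi(\lambda)+\ip{\lambda}{F'(\nu_2,0)}\ge0$.

By Lemma \ref{minimax}, one $\lambda\in\Lambda'$ satisfies this for all $\nu_2\in\cW$. In view of \eqref{grad}, this is \eqref{freeineq}. Since $\cW+\mathcal C_{\Ka}(\bn)=\cW$, it follows that $y_0\in N^C_{\Ka}(\bn)$. Finally, $\lambda$ is carried by $\Sigma_0$, where $F'z_1\le0$, and $\ip{\lambda}{F'z_1}\ge0$. So $F'z_1=0$ $\lambda$-a.e.
\end{proof}

\begin{remark}
For $\rho=\infty$, \eqref{freeineq} is the Lagrangian form of the condition derived in the proof of \cite[Theorem 4.2]{FL}. There the multiplier also depends on $u_1$ and on a convex set of vectors $u_2$.

The dependence on $\nu_1$ cannot be removed, as an example of a type known in nonlinear programming shows (cf.\ \cite{An}). Let $\Ka=H=\R^3$, $A=0$, $a=0$, $b=0$, $g^0=-1$ and $h(x)=x_3$. For $j=1,2,3$ let $g^j(x)=q_j(x_1,x_2)-x_3$, where $q_j=r^2\big(\cos(2\vartheta-2\pi j/3)-\frac14\big)$ in polar coordinates. Since $\max_jq_j\ge r^2/4$, the point $\bn=0$ is optimal. Every $\nu_1\in\R^2\times\{0\}$ is critical, and $y_0=0$ forces $\lambda_1+\lambda_2+\lambda_3=\lambda_0>0$. The form $\sum\lambda_jq_j$ then has negative trace. So no single $\lambda$ satisfies \eqref{freeineq} for all $\nu_1$.
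\end{remark}

\section{Second order sufficient conditions}\label{suff}

In this section $\Ka=\{\bn\}$, and we drop $\bn$ from the notation. We need one more assumption.

\medskip
\noindent{\bf (AS3)} {\it The processes $\bu$, $a(\cdot,0,u_*)$ and $b(\cdot,0,u_*)$ belong to $L^4_\F$, and $\eta\in L^4(\Omega)$.}
\medskip

Define two constants of quadratic growth:
\begin{align*}
c_{\cJ}&=\sup\big\{c\in\R\ \big|\ \exists\rho:\ \cJ(u)\ge\cJ(\bu)+c\|u-\bu\|^2\text{ for all admissible }u\in\cU_\rho\big\},\\
c_F&=\sup\big\{c\in\R\ \big|\ \exists\rho:\ \max\nolimits_\Sigma F(u)\ge c\|u-\bu\|^2\text{ for all }u\in\cU_\rho\big\}.
\end{align*}
The second one measures the excess cost and the violation of the constraints together, as in \cite{LMO}.

\begin{theorem}\label{main}
Let $\Ka=\{\bn\}$, let $\bu$ be admissible, let {\rm(AS1)}--{\rm(AS3)} hold, and let $U$ have property {\rm(R)}. Then
\begin{align}
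c_F&=\sup\{\gamma(\lambda)\mid\lambda\in\Lambda,\ \lambda(\Sigma)=1\},\label{cF}\\
c_{\cJ}&\ge\sup\{\gamma(\lambda)\mid\lambda\in\Lambda,\ \lambda_0=1\}.\label{cJ}
\end{align}
If $\lambda_0>0$ for every $\lambda\in\Lambda$, then equality holds in \eqref{cJ}. In that case, $\bu$ is optimal with quadratic growth in some tube if and only if there are $\lambda\in\Lambda$ and $c>0$ such that
\begin{equation}\label{ssc}
Q_\lambda(w)+\cS_\lambda(w)\ge c\|w\|^2\qquad\text{for all }w\in L^4_\F .
\end{equation}
\end{theorem}

\begin{remark}
Condition \eqref{ssc} is the strict form of the necessary condition \eqref{snc}. By \eqref{grad}, all multipliers have $\lambda_0>0$ if some $v\in L^2_\F$ with $v\in T^b_U(\bu)$ a.e.\ satisfies $F'(0,v)<0$ on $\Sigma_0\setminus\{s_0\}$. This is the normality condition of \cite[Theorem 3.1]{FL}. Normality fails when $g^0(\bn)=0$, but \eqref{cF} and \eqref{cJ} remain valid.
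\end{remark}

The proof rests on two estimates for \eqref{lin}. For a nonnegative $B\in L^2_{\cF_T}(\Omega)$ put
$$B^\sharp=\sup_{t\le T}\big(\E[B^{3/2}\mid\cF_t]\big)^{2/3},\qquad\widehat B(t)=\E[B^\sharp\mid\cF_t],$$
where we take c\`adl\`ag versions. Then $B\le B^\sharp$, and Doob's inequality in $L^{4/3}$ gives $\E(B^\sharp)^2\le C\,\E B^2$. The stopping times in the next proof are those of the atomic decomposition of martingale Hardy spaces \cite{We}.

\begin{lemma}\label{weight}
Let $\varphi$ solve \eqref{lin} with $\xi=0$, and let $q\in\{2,3\}$. Then
$$\E[B(\varphi^*)^q]\le C\,\E[B^\sharp N_f^q],$$
where $C$ depends only on $L$ and $T$. In particular, $\E[B(\varphi^*)^2]\le C\,\E\int_0^T\widehat B|f|^2dt$.
\end{lemma}

\begin{proof}
For $j\in\mathbb Z$ put
$$\tau_j=\inf\Big\{t\ \Big|\ \int_0^t|f|^2dr\ge4^j\Big\}\wedge T,\qquad f^j=f1_{(\tau_j,\tau_{j+1}]},\qquad\Omega_j=\{N_f\ge2^j\}\in\cF_{\tau_j}.$$
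Then $N_{f^j}\le2^{j+1}1_{\Omega_j}$ and $f=\sum_jf^j$ in $L^2_\F$. Let $\varphi_j$ solve \eqref{lin} with $f^j$ in place of $f$, and put $X_j=\varphi_j^*$. By linearity and Lemma \ref{basic}(i), $\varphi^*\le\sum_jX_j$ a.s.

For $D\in\cF_{\tau_j}$, the process $1_Df^j$ is progressively measurable. Both parts of Lemma \ref{basic} then give $\E(1_DX_j^r)\le C_r2^{jr}\mathbb P(D\cap\Omega_j)$ for $r\ge1$. That is,
\begin{equation}\label{atom}
\E[X_j^r\mid\cF_{\tau_j}]\le C_r2^{jr}1_{\Omega_j}.
\end{equation}
In particular, $X_j=0$ when $2^j>N_f$.

Put $Z=\sum_j2^{-j}X_j^{q+1}$. Then $X_j\le(2^jZ)^{1/(q+1)}$. Summing over all $j$ with $2^j\le N_f$ gives $\varphi^*\le C(N_fZ)^{1/(q+1)}$. By Young's inequality,
$$(\varphi^*)^q\le C(N_f^q+Z).$$
The conditional H\"older inequality with exponents $3/2$ and $3$, optional sampling and \eqref{atom} give
$$\E[BX_j^{q+1}]\le C2^{j(q+1)}\E[B^\sharp1_{\Omega_j}].$$
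Hence $\E[BZ]\le C\,\E\big[B^\sharp\sum_j2^{jq}1_{\Omega_j}\big]\le C\,\E[B^\sharp N_f^q]$. Since $B\le B^\sharp$, the lemma follows.
\end{proof}

\begin{lemma}\label{modulus}
Let $\Theta(r)=\Theta(\omega,r)$, $r\ge0$, be $\cF_T\otimes\mathcal B([0,\infty))$-measurable and nondecreasing in $r$. Suppose that $0\le\Theta\le B$ for some $B\in L^2_{\cF_T}(\Omega)$, and that $\Theta(r)\to0$ a.s.\ as $r\to0^+$. Then for every $\e>0$ there is a radius $\rho$, independent of $J$ and $K$, such that
$$\E[\Theta(\varphi^*)(\varphi^*)^2]\le\e\|f\|^2$$
whenever $\varphi$ solves \eqref{lin} with $\xi=0$ and $|f|\le\rho$.
\end{lemma}

\begin{proof}
For $k\ge1$ choose $r_k>0$ such that $\Theta_k=\Theta(r_k)$ has $L^2$ norm at most $8^{-k}$. Then $\sum_k4^k\E\int_0^T\widehat\Theta_k\,dt<\infty$, so $4^k\widehat\Theta_k\to0$ a.e. Let $D_k$ be the set of $(t,\omega)$ at which $k$ is the smallest index with
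$$4^k\widehat\Theta_k\le\e\qquad\text{and}\qquad\widehat B\le k .$$
These sets are progressively measurable, and they partition $[0,T]\times\Omega$ up to a null set. On $D_k$ put $\rho=\rho_k:=\e r_k/(k8^k)$.

Let $|f|\le\rho$ and $f^k=f1_{D_k}$, so that $N_{f^k}\le\sqrt T\rho_k$. Let $\varphi_k$ solve \eqref{lin} with $f^k$ in place of $f$, and put $X_k=\varphi_k^*$. Since $\varphi^*\le\sum_{k\ge1}X_k$, almost surely there is an index $k$ with $\varphi^*\le2^kX_k$. Moreover, $\Theta(r)\le\Theta_k+Br/r_k$ for all $r$. Therefore, by Lemma \ref{weight},
\begin{align*}
\E[\Theta(\varphi^*)(\varphi^*)^2]&\le\sum_k\Big(4^k\E[\Theta_kX_k^2]+\frac{8^k}{r_k}\E[BX_k^3]\Big)\\
&\le C\sum_k\E\int_0^T\Big(4^k\widehat\Theta_k+\frac{8^k\rho_k}{r_k}\widehat B\Big)|f^k|^2dt\le C\e\|f\|^2 .
\end{align*}
The constant $C$ depends only on $L$ and $T$, so it remains to replace $\e$ by $\e/C$.
\end{proof}

The form $Q_\lambda$ need not be bounded on $L^2_\F$. The first part of the next result is a substitute for boundedness, and the second part is the Taylor formula in a tube. We denote by $Q_\lambda[\cdot,\cdot]$ the symmetric bilinear form associated with $Q_\lambda$.

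\begin{proposition}\label{taylor}
Let {\rm(AS1)}--{\rm(AS3)} hold, and fix $\lambda$.

{\rm(i)} There is a finite nonnegative process $\beta$ such that $|Q_\lambda[w,d]|\le\|w\|\,\|\beta d\|$ for all bounded processes $w$ and $d$.

{\rm(ii)} For every $\e>0$ there is a radius $\rho\le1$ such that, whenever $\bu+v\in\cU_\rho$,
\begin{equation}\label{tay}
\Big|L_\lambda(\bu+v)-L_\lambda(\bu)+\E\int_0^T\ip{\Ham_u[t]}{v}\,dt-\tfrac12Q_\lambda(v)\Big|\le\e\|v\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
{\bf Step 1.} We show that $B=1+\int_0^T|\mathbf y|^2dt$ belongs to $L^2(\Omega)$. Put $I(t)=\int_0^t|\mathbf y|^2dr$, $\tau=\inf\{t\mid I(t)\ge k\}\wedge T$ and $f=I\mathbf y1_{[0,\tau]}$. Then
$$\int_0^T\ip{\mathbf y}{f}dt=\tfrac12I(\tau)^2,\qquad N_f^2=\tfrac13I(\tau)^3 .$$
By (AS3), the variables $G'_s(\bx(t_s))$, $s\in\Sigma$, are bounded in $L^4(\Omega;H)$. We apply \eqref{dual} with $\xi=0$, H\"older's inequality, and Lemma \ref{basic}(i) with $q=4/3$. This gives
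$$\E I(\tau)^2\le C\big(\E N_f^{4/3}\big)^{3/4}\le C\big(\E I(\tau)^2\big)^{3/4}.$$
So $\E I(\tau)^2\le C$, and we let $k\to\infty$.

\medskip
{\bf Step 2.} By \eqref{Q}, the Cauchy--Schwarz inequality and Lemma \ref{basic}(i),
\begin{align*}
|Q_\lambda[w,d]|&\le C\,\E(x_w^*x_d^*)+C\,\E\int_0^T|\mathbf y|(x_w^*+|w|)(x_d^*+|d|)\,dt\\
&\le C\|w\|\Big(\E[B(x_d^*)^2]+\E\int_0^T|\mathbf y|^2|d|^2dt\Big)^{1/2}.
\end{align*}
By Lemma \ref{weight}, part (i) holds with $\beta=C(\widehat B+|\mathbf y|^2)^{1/2}$.

\medskip
{\bf Step 3.} Let $\bu+v\in\cU$ with $|v|\le1$, and let $x$ be the corresponding state. Put
$$\delta x=x-\bx,\qquad X=(\delta x)^*,\qquad\Delta=(\delta x-x_v)^* .$$
The process $\delta x-x_v$ solves \eqref{lin} with $\xi=0$, $J=a_x[\cdot]$, $K=b_x[\cdot]$ and $f=R=(R_a,R_b)$. Here
$$R_a=a(t,x,\bu+v)-a[t]-a_x[t]\delta x-a_u[t]v,$$
and $R_b$ is defined in the same way. By \eqref{dual} and \eqref{grad},
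\begin{equation}\label{exact}
\begin{aligned}
&L_\lambda(\bu+v)-L_\lambda(\bu)+\E\int_0^T\ip{\Ham_u}{v}dt\\
&\quad=\int_\Sigma\E\big[G_s(x(t_s))-G_s(\bx(t_s))-\ip{G_s'(\bx(t_s))}{\delta x(t_s)}\big]\lambda(ds)-\E\int_0^T\ip{\mathbf y}{R}dt .
\end{aligned}
\end{equation}

We introduce two random moduli of continuity. Let $m_t(r)$ be the supremum of
$$|a''(t,x',u')-a''[t]|+|b''(t,x',u')-b''[t]|$$
over all $(x',u')\in H\times\operatorname{co}U$ with $|x'-\bx(t)|+|u'-\bu(t)|\le r$. Let $\tilde m_s(r)$ be the supremum of $|G_s''(x')-G_s''(\bx(t_s))|$ over $|x'-\bx(t_s)|\le r$. By continuity and separability, these moduli are jointly measurable and $m_t(r)$ is progressively measurable. They are bounded by a constant, and they tend to $0$ pointwise as $r\to0^+$.

Apply Taylor's formula to the right side of \eqref{exact}, and then replace $\delta x$ by $x_v$ in the quadratic terms. If $\mathcal E$ denotes the left side of \eqref{tay}, we obtain
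\begin{equation}\label{err}
\begin{aligned}
\mathcal E\le{}&\E\Big[X^2\int_\Sigma\tilde m_s(X)\lambda(ds)\Big]+\E\int_0^T|\mathbf y|\,m_t(X+|v|)\,(X+|v|)^2dt\\
&+C\,\E\big[\sqrt B\,\Delta\,(X+x_v^*+N_v)\big].
\end{aligned}
\end{equation}
In the second term we use
$$m_t(X+|v|)(X+|v|)^2\le4m_t(2X)X^2+4m_t(2|v|)|v|^2 .$$
The third term is at most $C\|v\|(\E[B\Delta^2])^{1/2}$. Since the first and second derivatives of $a$ and $b$ are bounded, $|R|\le C\min\{X+|v|,(X+|v|)^2\}$. Hence $|R|^2\le C\big(\min\{X^2,1\}X^2+|v|^4\big)$, and Lemma \ref{weight} gives
$$\E[B\Delta^2]\le C\,\E\big[B^\sharp\min\{X^2,1\}X^2\big]+C\,\E\int_0^T\widehat B|v|^4dt .$$

\medskip
{\bf Step 4.} Define
$$\Theta(r)=\int_\Sigma\tilde m_s(r)\lambda(ds)+\int_0^T|\mathbf y|\,m_t(2r)\,dt+B^\sharp\min\{r^2,1\}.$$
This function does not depend on $v$. It is bounded by $CB^\sharp\in L^2(\Omega)$, and it tends to $0$ a.s.\ as $r\to0^+$, by dominated convergence. Step 3 shows that
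$$\mathcal E\le4\E[\Theta(X)X^2]+4\E\int_0^T|\mathbf y|m_t(2|v|)|v|^2dt+C\|v\|\Big(\E[\Theta(X)X^2]+\E\int_0^T\widehat B|v|^4dt\Big)^{1/2}.$$

Let $0<\e<1$. By \eqref{avg}, $\delta x$ solves an equation of the form \eqref{lin} with $\xi=0$ and $|f|\le C|v|$. Its coefficients depend on $v$, but the radius in Lemma \ref{modulus} does not depend on the coefficients. So there is a radius $\rho\le1$ such that $\E[\Theta(X)X^2]\le\e^2\|v\|^2$ whenever $|v|\le\rho$. Now replace $\rho$ by $\min\{\rho,1/k\}$, where $k=k(t,\omega)$ is the first positive integer with
$$|\mathbf y|\,m_t(2/k)\le\e\qquad\text{and}\qquad\widehat B\le\e^2k^2 .$$
Then $\mathcal E\le C\e\|v\|^2$ in the tube, with $C$ independent of $\e$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
{\bf Step 1.} We first prove the upper bounds for $c_F$ and $c_{\cJ}$. Let $c<c_F$. Lemma \ref{sep} with $\chi\equiv c$ gives a probability measure $\lambda$ which satisfies \eqref{Lgrowth} in some tube. By Theorems \ref{th1}(i) and \ref{nec}, $\lambda\in\Lambda$ and $\gamma(\lambda)\ge c$.

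Now let $c<c_{\cJ}$, take a corresponding tube, and put $\chi=c1_{\{s_0\}}$. If $\Phi(u)<0$ on $\Sigma$ for some $u$ in the tube, then $u$ is admissible and $\cJ(u)<\cJ(\bu)+c\|u-\bu\|^2$, which is impossible. So Lemma \ref{sep} applies, and as before we obtain $\lambda\in\Lambda$ with $\gamma(\lambda)\ge c\lambda_0$. If $\lambda_0>0$, then $\gamma(\lambda/\lambda_0)\ge c$.

\medskip
{\bf Step 2.} Let $\lambda\in\Lambda$, $c<\gamma(\lambda)$ and $0<\e<1$. We construct a radius $\rho_1\le1$ such that
\begin{equation}\label{model}
-2\E\int_0^T\ip{\Ham_u}{v}\,dt+Q_\lambda(v)\ge\big(2c-(3+2|c|)\e\big)\|v\|^2\qquad\text{if }\bu+v\in\cU_{\rho_1}.
\end{equation}

With $\beta$ from Proposition \ref{taylor}(i), put $\alpha=(\beta^2+1+4|c|)/\e$. Let $D_i$ be the set of $(t,\omega)$ at which \eqref{R} has a solution $w$ for $u=\bu$, $\pi=\Ham_u$, $v=u^{(i)}-\bu$ and this $\alpha$. By the selection theorem, $D_i$ is progressively measurable up to a null set, and $w$ can be chosen measurably on it. Put
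$$\rho_1(t,\omega)=\tfrac12\min\Big\{1,\ \inf\big\{|u^{(i)}-\bu(t,\omega)|\ \big|\ i\text{ such that }(t,\omega)\notin D_i\big\}\Big\}.$$
Since $\Ham_u\in N_U(\bu)$ a.e., property (R) shows that $\rho_1>0$ a.e.

Every control in $\cU_{\rho_1}$ is a uniform limit of controls $\bu+v$ which take values in $\{u^{(i)}\}$ and satisfy $|v|<2\rho_1$. Both sides of \eqref{model} are continuous on $L^4_\F$, so it suffices to treat such controls. For each of them there is a process $w$ with $|w|\le1$ such that, with $d=v-w$,
\begin{equation}\label{point}
\sigma(\bu,\Ham_u;w)+\alpha|d|^2\le-2\ip{\Ham_u}{v}+\e|v|^2\quad\text{a.e.}
\end{equation}
This shows that $\cS_\lambda(w)<\infty$. Since $c<\gamma(\lambda)$, we also have $\cS_\lambda(w)\ge2c\|w\|^2-Q_\lambda(w)>-\infty$. Thus all terms in \eqref{point} are integrable. We integrate and use $Q_\lambda(v)-Q_\lambda(w)=Q_\lambda[2v-d,d]$ to obtain
$$-2\E\int_0^T\ip{\Ham_u}{v}dt+Q_\lambda(v)\ge2c\|w\|^2+Q_\lambda[2v-d,d]+\E\int_0^T\alpha|d|^2dt-\e\|v\|^2 .$$
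By Proposition \ref{taylor}(i) and Young's inequality,
$$|Q_\lambda[2v-d,d]|\le2\e\|v\|^2+\|d\|^2+\frac1\e\|\beta d\|^2,\qquad\big|\|w\|^2-\|v\|^2\big|\le\e\|v\|^2+\frac2\e\|d\|^2 .$$
By the choice of $\alpha$, all terms containing $d$ are absorbed. This proves \eqref{model}.

\medskip
{\bf Step 3.} We have $L_\lambda(\bu)=0$. Combining \eqref{model} with Proposition \ref{taylor}(ii), we see that for every $c'<\gamma(\lambda)$ there is a tube in which
$$L_\lambda(u)\ge c'\|u-\bu\|^2 .$$
If $\lambda(\Sigma)=1$, then $\max_\Sigma F(u)\ge L_\lambda(u)$, and so $c_F\ge\gamma(\lambda)$. If $\lambda_0=1$ and $u$ is admissible, then $\cJ(u)-\cJ(\bu)\ge L_\lambda(u)$, and so $c_{\cJ}\ge\gamma(\lambda)$. Together with Step 1, this proves all the assertions.
\end{proof}

\begin{remark}
Suppose that $U=H_1$, that $\mathbf y$ is bounded, and that the second derivatives have a modulus of continuity independent of $(t,\omega,x,u)$. Then $\Ham_u=0$ and $\cS_\lambda=0$, so Step 2 is not needed. In Proposition \ref{taylor}, the quantities $|\mathbf y|$, $B$, $m_t$, $\tilde m_s$ and $\Theta$ can be replaced by deterministic bounds. The proof then gives a constant radius, that is, quadratic growth in an $L^\infty$ ball.
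\end{remark}

We end with two examples. In both, $V=\R$, $A=0$, $U=[-1,1]$, $n=0$ and $\bu=0$.

\begin{example}[The radius cannot be constant in general]\label{exrad}
Let $H=\R^3$, $g^0=-1$, $h(x)=x_1+x_2x_3$ and
$$dx_1=u^2dt,\qquad dx_2=u^3dt,\qquad dx_3=dW,\qquad x(0)=0 .$$
Then $\cJ(u)=\E\int_0^T\big(u^2+W(t)u^3\big)dt$. For $\lambda=\delta_{s_0}$ we have $Q_\lambda(w)=2\|w\|^2$ and $\cS_\lambda=0$, so $c_{\cJ}=1$. However, for every constant $r\in(0,1]$, the control $u=-r1_{\{W(t)>2/r\}}$ has negative cost.
\end{example}

\begin{example}[Coercivity on critical directions is not sufficient]\label{exgap}
Let $T=2$, and let $\F$ be the augmented filtration of $W$. Choose a random variable $\zeta\in[0,1]$ which generates $\cF_1$ up to null sets. This is possible because $C([0,1])$ is Borel isomorphic to $[0,1]$. Let $\psi$ be a smooth function with bounded derivatives, negative on $(-\infty,1)$ and zero on $[1,\infty)$. Take $H=\R^4$, $x(0)=(0,1,0,0)$ and
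\begin{gather*}
dx_1=1_{\{t\le1\}}u\,dt,\qquad dx_2=1_{\{t>1\}}\zeta x_2\,dt,\qquad dx_3=dt,\qquad dx_4=u^2dt,\\
g^0(x)=x_1x_2+\psi(x_3),\qquad h(x)=x_4-2x_1^2-x_1\int_0^1e^{r\zeta}dr .
\end{gather*}
The contact set is $[1,2]$. With $Z_w=\int_0^1w\,dt$, we have
$$F'w(t)=\E[Z_we^{(t-1)\zeta}]\quad(1\le t\le2),\qquad F'w(s_0)=-\int_1^2F'w(t)\,dt .$$
Thus $\lambda_0=1$, together with the Lebesgue measure on $[1,2]$, is a multiplier. The direction $w=-1$ shows that every multiplier has $\lambda_0>0$. Every multiplier has $\Ham_u=0$, $\cS_\lambda=0$ and
$$Q_\lambda(w)=2\lambda_0\big(\|w\|^2-2\E Z_w^2\big).$$

If $w$ is critical, then $F'w$ vanishes on $[1,2]$. Hence $\E[Z_w\zeta^k]=0$ for all $k\ge0$, and so $Z_w=0$. Therefore $Q_\lambda(w)=2\lambda_0\|w\|^2$ on all critical directions, and the condition \eqref{freeineq} holds with a uniform margin. On the other hand, $\E Z_w^2\le\|w\|^2$, with equality for $w=1_{[0,1]}$. Theorem \ref{main} gives $c_{\cJ}=-1$, so $\bu$ is not optimal in any tube.
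\end{example}

\appendix

\section{Proofs of Lemmas \ref{exp1} and \ref{exp2}}\label{appA}

The argument is the usual one (cf.\ \cite[Lemmas 3.1 and 4.2]{FL}). Let $q=2$ for Lemma \ref{exp1} and $q=4$ for Lemma \ref{exp2}. Write $z_k=(\xi_k,v_k)$ and $z=(\xi,v)$, and let $\bx+\e_k\zeta_k$ be the state of $\bar z+\e_kz_k$.

By \eqref{avg}, the sequence $\zeta_k$ is bounded in $L^q(\Omega;C([0,T];H))$. Let $a^k_x,a^k_u,b^k_x,b^k_u$ be the averages over $\theta\in[0,1]$ of the derivatives at $(\bx+\theta\e_k\zeta_k,\bu+\theta\e_kv_k)$. They are bounded, and they converge in operator norm, in measure, to the derivatives at $(\bx,\bu)$. The process $\zeta_k-x_z$ solves \eqref{lin} with $J=a_x^k$, $K=b_x^k$, initial value $\xi_k-\xi$,
$$f_1=(a_x^k-a_x[\cdot])x_z+(a_u^k-a_u[\cdot])v+a_u^k(v_k-v),$$
and the analogous $f_2$. These data tend to $0$ in $L^q_\F$. Hence $\zeta_k\to x_z$ in $L^q(\Omega;C([0,T];H))$.

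Next,
$$\frac{F(\bar z+\e_kz_k)(s)-\bar F(s)}{\e_k}=\E\int_0^1\ip{G_s'\big(\bx(t_s)+\theta\e_k\zeta_k(t_s)\big)}{\zeta_k(t_s)}\,d\theta .$$
Evaluate the right side along any sequence $s^k\to s$ in $\Sigma$. By Vitali's theorem it converges to $F'z(s)$. Since $\Sigma$ is compact, the convergence is uniform. This proves Lemma \ref{exp1}.

For Lemma \ref{exp2}, put $\varphi_k=(\zeta_k-x_{z_k})/\e_k$. This process solves \eqref{lin} with zero initial value, $J=a_x[\cdot]$, $K=b_x[\cdot]$,
$$f_1=\int_0^1(1-\theta)\,a''(t,\bx+\theta\e_k\zeta_k,\bu+\theta\e_kv_k)(\zeta_k,v_k)\,d\theta,$$
and the analogous $f_2$. Since $(\zeta_k,v_k)\to(x_z,v)$ in $L^4_\F$, we have $f_1\to\frac12a''[\cdot](x_z,v)$ in $L^2_\F$, and similarly for $f_2$. Hence $\varphi_k\to\frac12\varphi_z$ in $L^2(\Omega;C([0,T];H))$. Finally, the value at $s$ of $\e_k^{-2}\big(F(\bar z+\e_kz_k)-\bar F-\e_kF'z_k\big)$ is
$$\ell(\varphi_k)(s)+\E\int_0^1(1-\theta)\,G_s''\big(\bx(t_s)+\theta\e_k\zeta_k(t_s)\big)\big(\zeta_k(t_s)\big)\,d\theta .$$
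As before, this converges to $\frac12F''(z)(s)$ uniformly in $s$. \qed

\section{Proof of Lemma \ref{semi}}\label{appB}

Fix $u\in U$ and $\pi\in N_U(u)$. We may assume that $\Gamma(u)=0$. Put $D=\Gamma'(u)$. Since $D$ is onto, the implicit function theorem gives the following lifting property:
\begin{equation}\label{lift}
\text{if $\zeta_r\to Dw$ as $r\to0^+$, then there are $w_r\to w$ with $\Gamma(u+rw_r)=r\zeta_r$ for small $r$.}
\end{equation}
Taking $\zeta_r=0$ shows that $\ker D\subset T_U^b(u)$. Hence $\pi=D^*p$ for some $p\in\R^d$. Let $\sigma_M(\cdot)$ be the function \eqref{sigma} for the set $M$, the point $0$ and the vector $p$.

\medskip
{\bf Step 1.} Let $\alpha',\e'>0$. We claim that for every sufficiently small $\zeta\in M$ there is $\zeta'\in\R^d$ with
\begin{equation}\label{RM}
|\zeta'|\le|\zeta|,\qquad\sigma_M(\zeta')+\alpha'|\zeta-\zeta'|^2\le-2\ip{p}{\zeta}+\e'|\zeta|^2 .
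\end{equation}
For $\zeta=0$ take $\zeta'=0$. Suppose that the claim fails for $\zeta_k=r_ke_k\in M$, where $r_k\to0^+$ and $|e_k|=1$. We may assume that $e_k\to e$ and $-2\ip{p}{e_k}/r_k\to l\in[-\infty,\infty]$.

For fixed $\delta$, the infimum in the definition of $\sigma_M(e)$ is a semialgebraic function of $\e$, by the Tarski--Seidenberg theorem. Such a function is monotone on some interval $(0,\e_0)$, see \cite{vdD}. So the upper limit in \eqref{sigma} is a limit, and it can be computed along $r_k$. This gives $\sigma_M(e)\le l$.

If $l=+\infty$, then \eqref{RM} holds for large $k$ with $\zeta'=0$. If $l<+\infty$, it holds for large $k$ with $\zeta'=r_ke$, by homogeneity. In both cases we have a contradiction.

\medskip
{\bf Step 2.} We show that, for all $w\in H_1$,
\begin{equation}\label{chain}
\sigma(u,\pi;w)\le\sigma_M(Dw)+\ip{p}{\Gamma''(u)(w)} .
\end{equation}
Assume that $\sigma_M(Dw)<\infty$. A diagonal argument in \eqref{sigma} gives $\zeta_r\to Dw$ with $r\zeta_r\in M$ and $\limsup_{r\to0^+}(-2\ip{p}{\zeta_r}/r)\le\sigma_M(Dw)$. Take $w_r$ from \eqref{lift}. Then $u+rw_r\in U$, and Taylor's formula gives
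$$-\frac2r\ip{\pi}{w_r}=-\frac2r\ip{p}{\zeta_r}+\ip{p}{\Gamma''(u)(w)}+o(1).$$
This proves \eqref{chain}.

\medskip
{\bf Step 3.} Let $v\in U-u$ be small, and put $\zeta=\Gamma(u+v)\in M$. Choose $\zeta'$ as in \eqref{RM}. With $D^+$ a right inverse of $D$, put $w=v+D^+(\zeta'-Dv)$. Then
$$Dw=\zeta',\qquad|w|\le C|v|\le1,\qquad|v-w|\le C\big(|\zeta-\zeta'|+|v|^2\big).$$
Moreover, $-2\ip{p}{\zeta}=-2\ip{\pi}{v}-\ip{p}{\Gamma''(u)(v)}+o(|v|^2)$. By \eqref{RM} and \eqref{chain},
$$\sigma(u,\pi;w)+\alpha'|\zeta-\zeta'|^2\le-2\ip{\pi}{v}+C|v-w|\big(|v|+|v-w|\big)+C\e'|v|^2+o(|v|^2).$$
Given $\alpha,\e>0$, Young's inequality gives
$$\alpha|v-w|^2+C|v-w|\big(|v|+|v-w|\big)\le\frac\e2|v|^2+C_{\alpha,\e}\big(|\zeta-\zeta'|^2+|v|^4\big).$$
None of these constants depends on $\alpha'$ or $\e'$. Taking $\alpha'=C_{\alpha,\e}$ and $\e'=\e/(4C)$, we obtain \eqref{R} for all sufficiently small $v$. \qed

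\end{document}
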